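# SEQUENTIAL STRATIFIED SAMPLING FOR LEARNING LINEARLY SEPARABLE CATEGORIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** At the close of their note on a learning algorithm, Breiman and Wurtele [7] suggested that learning might be faster if the learner could choose the category of each observation, dwelling on a category while it causes errors. They also remarked that several categories can be handled by partitions into two groups. We determine here when sequential sampling by categories helps, and nearly by how much.

There are $k$ categories in $\mathbb R^d$, separable without error by hyperplanes. No margin is assumed and the distributions are otherwise arbitrary. A sample drawn by categories says nothing about their proportions, so we require that *every* category be misclassified with probability at most $\epsilon$, with confidence $1-\delta$. We show that the number of observations needed in the worst case is of order

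$$\frac{Hd+k\log(k/\delta)}{\epsilon}, \tag{1}$$

where $H$ is given by the following table.

| Form of separability | Quotas fixed in advance | Sequential sampling |
|---|---|---|
| Each category from all the rest | $k$ | $k$ |
| A given tree of partitions, with leaf depths $h_i$ | $\sum_i h_i$ | $k$ (†) |
| Largest of $k$ linear scores (a linear machine) | $k^2$ | $k$ (†) |
| Each pair of categories | $k^2$ | $k^2$ |

The entries are exact up to absolute constants for $k\ge2$, $d\ge7$ and $\epsilon,\delta\le1/8$, with one qualification. In the two entries marked (†), our upper bound exceeds (1) by a factor $(\log\log(16/\epsilon))^2$, which does not depend on $k$ or $d$.

Thus for a linear machine, fixed quotas require a sample quadratic in the number of categories, as does ordinary random sampling. A sequential plan requires a nearly linear one. Counting parameters does not predict the table, since the first three models all have about $kd$ of them.

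Sequential choice of categories was studied experimentally in [14]. For the *overall* error under random sampling, the four models were compared in [9]; see also [10]. The closest theory is that of collaborative learning from several distributions [4], [8], [15]. With the categories as the distributions, its methods give $H=k\log k$ for the marked entries. For a balanced tree this is no better than fixed quotas. The factor $\log k$ can be avoided for classes with a finite mistake bound, at the price of putting that bound in place of the dimension [12], but hyperplanes without a margin have no such bound. Whether the factor is needed for arbitrary distributions was asked in [2]. We do not address that general question.

Our plan removes the factor by a reduction to a *one-sided* problem, in which one distribution is to be separated from many. It uses the exponential weights of [1], as does [12], and the halving principle [13]. Reducing a classification to contests between two candidates is familiar from [3]. Measuring the surviving hypotheses on auxiliary random points is related to the shattering potential of [11], where the distribution is known. We count observations only: the plan is not claimed to be computationally efficient, and its output is not itself a linear machine.

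**2. Notation and assumptions.** Category $i$ has an unknown distribution $Q_i$ on $\mathbb R^d$. A *plan* repeatedly names a category and receives an independent observation from it. After at most $N$ observations it returns a rule $f:\mathbb R^d\to\{1,\dots,k\}$. It may be randomized. It is *non-sequential* if the categories are named independently of the vectors observed. It is *successful* for a model if, for all distributions in that model, with probability at least $1-\delta$,

$$Q_i(f\ne i)\le\epsilon\quad\text{for every }i.$$

Hyperplanes pass through the origin; others are obtained by adding a constant coordinate. Separation is strict and holds almost surely. The models are these.

(I) Each category is separated by a hyperplane from the union of the others.

(II) The categories, numbered from left to right, are the leaves of a known binary tree. At each internal node a hyperplane separates the categories of the left subtree from those of the right.

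(III) There are vectors $B_1,\dots,B_k$ such that $B_i\cdot x>B_j\cdot x$ for $Q_i$-almost all $x$ and all $j\ne i$.

(IV) Every two categories are separated by a hyperplane.

Model (I) is contained in (III), and all are contained in (IV). In Sections 3 and 4 we use only the following.

ASSUMPTION. *There is a known linear space $\mathcal B$ of arrays $B=(B_{ij})$, with $B_{ij}=-B_{ji}\in\mathbb R^d$, such that*

(a) *some $B^*\in\mathcal B$ satisfies $B^*_{ij}\cdot x>0$ for $Q_i$-almost all $x$ and all $j\ne i$;*

(b) *for every set $A$ of categories, the space $\mathcal B_A$ of restrictions to $A\times A$ has dimension at most $d|A|$.*

This holds in (III), with $B_{ij}=B_i-B_j$. It holds in (II), with $B_{ij}$ equal up to sign to the vector at the lowest common ancestor of $i$ and $j$, because the pairs in $A$ have only $|A|-1$ such ancestors.

The letters $C$ and $c$ denote positive absolute constants, and $\Lambda(\epsilon)=\log\log(16/\epsilon)$. For $\theta\in\mathbb R^D$ put $N_\theta=\{z:\theta\cdot z<0\}$. We need four standard facts. The first two, in which $m\ge K\ge D$, are in [5].

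(F1) The sets $N_\theta$ cut at most $(em/K)^K$ subsets out of any $m$ points.

(F2) The probability that some $N_\theta$ of mass greater than $\beta$ contains none of $m$ independent observations is at most $2(2em/K)^K2^{-\beta m/2}$.

(F3) If $\xi_1,\dots,\xi_n$ is an adapted sequence in $[0,1]$, then with probability at least $1-e^{-u}$,
$$\sum_t E(\xi_t\mid\text{past})\le2\sum_t\xi_t+2u.$$
Indeed, $\exp\sum_t(\tfrac12E(\xi_t\mid\text{past})-\xi_t)$ is a supermartingale.

(F4) To *screen* an event with $n$ observations is to flag it if its observed frequency exceeds $\epsilon/4$. Call the screening *incorrect* if it flags an event of probability at most $\epsilon/8$, or fails to flag one of probability at least $\epsilon/2$. By Chernoff's bounds this has probability at most $e^{-n\epsilon/24}$.

**3. The algorithm.** A *one-sided problem* consists of measures $P,P_1,\dots,P_r$ on $\mathbb R^D$, each of total mass at most one. For some unknown $\theta^*$ we have $\theta^*\cdot z>0$ almost everywhere for $P$, and $\theta^*\cdot z<0$ almost everywhere for each $P_i$. The missing mass of a measure is the probability that a draw from it is *blank*. A blank is counted as lying neither inside nor outside any subset of $\mathbb R^D$. We seek a region $R$ for which $P(R)$ and all the $P_i(R^c)$ are small.

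The first routine makes $P(R)$ moderately small, the second iterates the first, and the third is the plan itself.

*Routine A.* The parameters are an integer $\lambda\ge3$ and positive numbers $\alpha\le1$, $\delta\le1/3$. Put $K=\lceil D+r\log(r/\delta)\rceil$ and $m=K\lambda^3$.

(1) Draw $m$ times from $P$. Let $V_1$ be the set of $\theta$ for which $N_\theta$ contains none of the draws.

(2) Draw a further sample $z_1,\dots,z_m$ from $P$. For $V\subset\mathbb R^D$, let $Z_s(V)$ be the number of distinct *traces* $\{j\le s:z_j\in N_\theta\}$ with $\theta\in V$. Put $V^z=\{\theta\in V:z\in N_\theta\}$, and for nonempty $V$ define
$$F_V(z)=\frac1m\sum_{s=0}^{m-1}\frac{Z_s(V^z)}{Z_s(V)},\qquad R(V)=\{z:F_V(z)\ge1/\lambda\}.$$

(3) Begin with weights $w_1=\dots=w_r=1$. In each of the rounds $t=1,\dots,320K$, proceed as follows.

(a) Choose an index $i$ with probability $\pi_i=1/(2r)+w_i/(2\sum_jw_j)$, and take a batch of $b=\lceil4/\alpha\rceil$ draws from $P_i$.

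(b) If some draw lies outside $R(V_t)$, call the round an *error* and multiply $w_i$ by $\exp(1/(2r\pi_i))$.

(c) Let $V_{t+1}$ consist of those $\theta\in V_t$ for which $N_\theta$ contains all non-blank draws of the batch.

(4) Return the set $R$ of points which belong to $R(V_t)$ in at least half of the rounds.

*Routine B.* The parameters are $\epsilon,\delta\in(0,1)$. Let $a=\max(4^{20},\lambda_0^4)$, where $\lambda_0$ is the constant of Lemma 3 below. Define
$$x_0=a/\epsilon,\qquad \lambda^{(j)}=\lfloor x_j^{1/4}\rfloor,\qquad x_{j+1}=2x_j/\lambda^{(j)},\qquad p_j=\epsilon x_j/a,$$
stopping at the first index $J$ for which $x_J\le a$.

(1) If $r\le J$, draw $\lceil8(D+\log((r+1)/\delta))/\epsilon\rceil$ times from each measure. Find the shortest $\theta$ with $\theta\cdot z\ge1$ for the non-blank draws from $P$ and $\theta\cdot z\le-1$ for the other non-blank draws. Return $N_\theta$.

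(2) If $r>J$, put $R_0=\mathbb R^D$. For $j=0,\dots,J-1$, let $P^{(j)}$ be the law of the first of $\lceil1/p_j\rceil$ draws from $P$ to fall in $R_j$, the result being blank if none does. Apply Routine A to $P^{(j)},P_1,\dots,P_r$ with parameters $\lambda^{(j)}$, $\epsilon/J$, $\delta/(3J)$. Let $R_{j+1}$ be the intersection of its output with $R_j$. Return $R_J$.

*Routine C.* The input is a set $A$ of $s$ categories and parameters $\epsilon,\delta\in(0,1)$. The output is a rule with values in $A$, constant if $s=1$. Each screening uses $\lceil24\log(10s/\delta)/\epsilon\rceil$ new observations.

(1) Take $\lceil2048(sd+\log(10/\delta))/\epsilon\rceil$ observations, each from a uniformly chosen category of $A$. Find the shortest $B\in\mathcal B_A$ with $B_{ij}\cdot x\ge1$ whenever $x$ was observed in category $i$ and $j\in A\setminus\{i\}$. Let $g(x)$ be the category $i$ with $B_{ij}\cdot x>0$ for all such $j$, or a fixed member of $A$ if there is none.

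(2) For each $i\in A$, screen the event $\{g\ne i\}$ under $Q_i$. Let $A_1$ be the set of flagged categories. If $A_1$ is empty or $|A_1|>s/32$, return $g$.

(3) Apply Routine C to $A_1$ with parameters $\epsilon/4$, $\delta/10$, obtaining a rule $f_1$.

(4) Let $z(x)\in\mathbb R^{sd}$ represent the linear functional $B\mapsto B_{g(x),f_1(x)}\cdot x$ on $\mathcal B_A$. Define a one-sided problem as follows.

(a) To draw from $P$, choose $i$ uniformly in $A\setminus A_1$ and $x$ from $Q_i$. Report $z(x)$ if $g(x)=i$, and a blank otherwise.

(b) To draw from $P_i$, where $i\in A_1$, choose $x$ from $Q_i$. Report $z(x)$ if $f_1(x)=i\ne g(x)$, and a blank otherwise.

Apply Routine B with parameters $\epsilon/256$, $\delta/10$, obtaining $R$. Put $U=\{x:z(x)\in R\}$.

(5) For each $i\in A\setminus A_1$, screen the event $\{g=i\}\cap U$ under $Q_i$. Let $A_2$ be the set of flagged categories. If $|A_2|>s/32$, return $g$.

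(6) Apply Routine C to $A_1\cup A_2$ with parameters $\epsilon/4$, $\delta/10$, obtaining $f_2$. Return the rule $f$ which equals $f_2$ on $U$ and $g$ elsewhere.

The idea is that $g$ is already adequate outside a small set $A_1$ of categories. Step (4) finds a region in which $g$ is to be overruled in their favor. The region must protect each member of $A_1$, but it need spare the others only on the average, since the few that it harms are included in step (6).

**4. Convergence properties of the algorithm.** The first lemma is the block argument of [6], in the form that we need.

LEMMA 1. *Let $S_1,\dots,S_n,S$ be independent, identically distributed finite systems of non-strict linear inequalities in a space of dimension at most $D$. Let $S_0$ be a fixed finite system. Suppose that $S_0,\dots,S_n$ almost surely have a common solution, and let $\hat\theta$ be the shortest. If $\epsilon,\delta\in(0,1)$ and $n\ge8(D+\log(1/\delta))/\epsilon$, then with probability at least $1-\delta$ the conditional probability that $\hat\theta$ violates $S$ is at most $\epsilon$.*

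PROOF. By the Kuhn–Tucker conditions and Carathéodory's theorem for cones, $\hat\theta$ is already the shortest solution of at most $D$ of the inequalities. Form $2D$ disjoint blocks of $\lfloor n/(2D)\rfloor$ systems each. Some $D$ blocks can then be deleted without changing $\hat\theta$, and together they contain at least $n/4$ systems.

For a fixed choice of $D$ blocks, the solution found without them is independent of them. The probability that it satisfies them all and has violation probability above $\epsilon$ is at most $e^{-\epsilon n/4}$. Summing over the choices gives at most $4^De^{-\epsilon n/4}\le\delta$. ∎

LEMMA 2. *In Routine A, with probability at least $1-\delta$, $P_i(R^c)\le\alpha$ for every $i$.*

PROOF. We first show that there are at most $4K$ errors. Put
$$\Phi(V)=\frac1m\sum_{s=0}^{m-1}\log Z_s(V).$$
Almost surely every $V_t$ contains $\theta^*$. Hence $\Phi(V_t)$ is non-negative and non-increasing, and by (F1) it is at most $K\log(e\lambda^3)\le4K\log\lambda$. If a draw $z$ lies outside $R(V_t)$, then by Jensen's inequality
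$$\Phi(V_{t+1})-\Phi(V_t)\le\Phi(V_t^z)-\Phi(V_t)\le\log F_{V_t}(z)<-\log\lambda.$$
This proves the claim.

Let $\xi_t(i)\in[0,1]$ be the increment of $\log w_i$ in round $t$, and let $W=\sum_jw_j$. Since $w_i\le2\pi_iW$, an error at index $i$ increases $W$ by
$$w_i(e^{\xi_t(i)}-1)\le2w_i\xi_t(i)\le2W/r.$$
Consequently $\sum_t\xi_t(i)\le\log r+8K/r$ for every $i$.

Put $q_t(i)=P_i(R(V_t)^c)$ and $\mu_t(i)=1-(1-q_t(i))^b$. The conditional mean of $\xi_t(i)$ is $\mu_t(i)/(2r)$. By (F3) with $u=\log(r/\delta)$, with probability at least $1-\delta$ we have, for all $i$,
$$\sum_t\mu_t(i)\le32K+8r\log(r/\delta)\le40K.$$

If $q_t(i)>1/b$, then $\mu_t(i)>1/2$. For a given $i$ this therefore happens in at most $80K$ rounds. A point outside $R$ lies outside $R(V_t)$ in more than $160K$ rounds, and so in more than $80K$ rounds with $q_t(i)\le1/b$. It follows that $P_i(R^c)\le(320K/b)/(80K)\le\alpha$. ∎

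LEMMA 3. *There is an integer constant $\lambda_0\ge3$ such that, in Routine A with $\lambda\ge\lambda_0$, $P(R)\le1/\lambda$ with probability at least $1-2\delta$.*

PROOF. By (F2), except with probability $e^{-K}$,
$$\sup_{\theta\in V_1}P(N_\theta)\le C\lambda^{-3}\log\lambda. \tag{2}$$

The sets $V_t$ depend on $z_1,\dots,z_m$, but only through the allocation of batches. To use this, imagine that an infinite sequence of batches has been drawn in advance from each $P_i$. Condition on these sequences and on the sample of step (1). Then $V_t$ is determined by how many batches have been used from each sequence. It therefore belongs to a fixed family of at most
$$\binom{320K+r}{r}\le2^{321K}\le e^{223K}$$
sets, each containing $\theta^*$ and contained in $V_1$.

Fix a member $V$ of this family. Let $a_s(z)$ be the fraction of the $Z_s(V)$ traces which arise both from $V^z$ and from $V\setminus V^z$. Put $a_s=0$ at a blank. The function $a_s$ depends only on $z_1,\dots,z_s$, and
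$$Z_{s+1}(V)=Z_s(V)\,(1+a_s(z_{s+1})).$$
Since $y\le\log_2(1+y)$ on $[0,1]$, (F1) gives $\sum_{s<m}a_s(z_{s+1})\le K\log_2(e\lambda^3)$. Apply (F3) with $u=224K$. Except with probability $e^{-K}$, every $V$ in the family satisfies
$$\frac1m\sum_{s=0}^{m-1}\int a_s\,dP\le C\lambda^{-3}\log\lambda. \tag{3}$$

Now choose one representative $\theta\in V$ for each of the $Z_s(V)$ traces. If a trace arises from $V^z$ but not from $V\setminus V^z$, its representative satisfies $z\in N_\theta$. Hence $Z_s(V^z)/Z_s(V)$ is at most $a_s(z)$ plus the fraction of representatives with $z\in N_\theta$. Integrating, and using (2) and (3), we obtain $\int F_V\,dP\le C\lambda^{-3}\log\lambda$.

Two applications of Markov's inequality give
$$P(R)\le2\max_tP(R(V_t))\le C\lambda^{-2}\log\lambda.$$
This is at most $1/\lambda$ for large $\lambda$. Finally, $e^{-K}\le\delta$. ∎

LEMMA 4. *Routine B makes at most $C(D+r\log(2r/\delta))\Lambda(\epsilon)^2/\epsilon$ draws. With probability at least $1-\delta$, its output $R$ satisfies $P(R)\le\epsilon$ and $P_i(R^c)\le\epsilon$ for every $i$.*

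PROOF. While $x_j>a$ we have $\lambda^{(j)}\ge\lambda_0$ and $x_{j+1}\le4x_j^{3/4}\le x_j^{4/5}$. Hence $1\le J\le C\Lambda(\epsilon)$.

If $r\le J$, apply Lemma 1 to each of the $r+1$ measures, conditionally on the draws from the others. The number of draws is at most $C(JD+r\log(2r/\delta))/\epsilon$.

Suppose that $r>J$. With probability at least $1-\delta$, the conclusions of Lemmas 2 and 3 hold in all $J$ applications of Routine A. Then $P_i(R_J^c)\le J\cdot\epsilon/J=\epsilon$.

We show by induction that $P(R_j)\le p_j$, starting from $p_0=1$. If this holds for $j$, then for every measurable $T\subset R_j$,
$$P^{(j)}(T)=P(T)\sum_{0\le l<\lceil1/p_j\rceil}(1-P(R_j))^l\ge\frac{(1-e^{-1})P(T)}{p_j}\ge\frac{P(T)}{2p_j}.$$
Taking $T=R_{j+1}$ gives $P(R_{j+1})\le2p_j/\lambda^{(j)}=p_{j+1}$. In particular $P(R_J)\le p_J\le\epsilon$.

Since $J<r$, each application has $K\le C(D+r\log(2r/\delta))$. It makes at most $1600KJ/\epsilon$ draws from the $P_i$. The number it makes from $P$ is at most
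$$2Kx_j^{3/4}\lceil1/p_j\rceil\le4aK/\epsilon.$$
Summing over the $J$ applications gives the stated bound. ∎

THEOREM 1. *Under the Assumption, and in particular in models* (II) *and* (III), *Routine C applied to all $k$ categories is successful for any $\epsilon,\delta\in(0,1)$. It uses at most*
$$C\,\frac{k(d+\log(k/\delta))}{\epsilon}\,\bigl(\log\log(16/\epsilon)\bigr)^2$$
*observations.*

PROOF. We first check that step (4) defines a one-sided problem, with $\theta^*$ the restriction of $B^*$. A non-blank draw from $P$ comes from category $g(x)\notin A_1$, while $f_1(x)\in A_1$. So $\theta^*\cdot z(x)>0$. A non-blank draw from $P_i$ comes from category $f_1(x)\ne g(x)$. So $\theta^*\cdot z(x)<0$.

We prove success by induction on $s$. By Lemma 1, (F4), Lemma 4 and the inductive hypothesis, each of the six steps fails with conditional probability at most $\delta/10$. Suppose that none fails.

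After step (1) the average of $Q_i(g\ne i)$ over $A$ is at most $\epsilon/256$. Each member of $A_1$ has error above $\epsilon/8$, so $|A_1|\le s/32$. Every other category has $Q_i(g\ne i)\le\epsilon/2$. This finishes the proof if $A_1$ is empty.

Similarly, $P(R)\le\epsilon/256$ is the average of $Q_i(\{g=i\}\cap U)$ over $A\setminus A_1$. Hence $|A_2|\le s/32$, and $Q_i(\{g=i\}\cap U)\le\epsilon/2$ for $i\notin A_1\cup A_2$. There are now three cases.

If $i\notin A_1\cup A_2$, then
$$Q_i(f\ne i)\le Q_i(g\ne i)+Q_i(\{g=i\}\cap U)\le\epsilon.$$

If $i\in A_2$, then
$$Q_i(f\ne i)\le Q_i(g\ne i)+Q_i(f_2\ne i)\le\epsilon.$$

If $i\in A_1$, an error outside $U$ occurs either where $f_1\ne i$ or at a point giving a non-blank draw from $P_i$ outside $R$. Thus
$$Q_i(f\ne i)\le Q_i(f_2\ne i)+Q_i(f_1\ne i)+P_i(R^c)\le\epsilon.$$

It remains to count observations. Apart from its two recursive calls, Routine C uses at most $Cs(d+\log(s/\delta))\Lambda(\epsilon)^2/\epsilon$ of them, by Lemma 4. At depth $j$ there are at most $2^j$ calls. Each has at most $k/16^j$ categories, and parameters $\epsilon/4^j$ and $\delta/10^j$. Since $\Lambda(\epsilon/4^j)\le(1+j)\Lambda(\epsilon)$, the total is at most
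$$C\,\frac{k(d+\log(k/\delta))\Lambda(\epsilon)^2}{\epsilon}\sum_{j\ge0}2^{-j}(1+j)^2.$$
The series converges. ∎

**5. Comparison with other plans.** In model (II) let $h_i$ be the depth of leaf $i$. In models (III) and (IV) let $h_i=k-1$. Throughout this section $k\ge2$, $d\ge7$ and $0<\epsilon,\delta\le1/8$.

LEMMA 5. *There is a successful non-sequential plan which takes at most $C(h_id+\log(k/\delta))/\epsilon$ observations from category $i$ in models* (II)–(IV). *In model* (I) *there is one which takes at most $C(d+\log(k/\delta))/\epsilon$ from each category.*

PROOF. In (II), find for each node the shortest vector whose inner products are at least $1$ with the observations of the left subtree and at most $-1$ with those of the right. Classify by descending the tree. In (III) and (IV), do the same for each pair of categories, and choose a category that wins all its comparisons. The $h_i$ vectors concerning category $i$ together form the shortest solution of a system in $h_id$ unknowns. Apply Lemma 1 with $\delta/k$, conditionally on the observations of the other categories.

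In (I), arrange a first sample in rounds, each containing one observation from every category. Let $B_j$ be the shortest vector separating category $j$ from the rest in the sense just described, and put $T_j=\{x:B_j\cdot x>0\}$. By Lemma 1, with probability at least $1-\delta/2$, each $B_j$ is violated by a new round with probability at most $\epsilon/16$. The observations within a round are independent, so
$$Q_j(T_j^c)+\sum_{i\ne j}Q_i(T_j)\le-\log(1-\epsilon/16)\le\epsilon/8. \tag{4}$$

For $i\in A$, put $T(i,A)=\bigcup_{j\in A\setminus\{i\}}T_j$. Summing (4) over $j\in A$ shows that every nonempty $A$ contains some $i$ with $Q_i(T(i,A))\le\epsilon/8$.

Take one further sample of $C\log(k/\delta)/\epsilon$ observations from each category, to be used in all the following screenings. Start with $A$ equal to the set of all categories. Repeatedly remove from $A$ the least $i$ for which $T(i,A)$ is not flagged under $Q_i$, stopping if there is none.

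As long as $i$ has not been removed, this process agrees with the one in which $i$ is barred from removal. The latter visits at most $k$ sets and does not depend on the second sample from $Q_i$. By (F4) and a union bound over at most $k^2$ screenings, all screenings performed are correct with probability at least $1-\delta/2$. The process then exhausts the categories, and $Q_i(T(i,A))\le\epsilon/2$ at the time when $i$ is removed.

Among the categories $j$ with $x\in T_j$, assign $x$ to the one removed last. Category $i$ then has error at most $\epsilon/8+\epsilon/2$. ∎

LEMMA 6. *Consider any successful plan for model* (II) *or* (III), *sequential or not, and any category $i$. For some distributions in the model, the expected number of observations taken from category $i$ is at least $c\,h_id/\epsilon$.*

PROOF. Divide the other categories into $h_i$ groups. In (III) these are singletons, and in (II) they are the subtrees branching off the path to $i$. Choose a category $j_t$ in group $t$. Put $n=\lfloor(d-4)/3\rfloor$ and $G=h_in$, and take an integer $M\ge\max(2N,1/\epsilon)$.

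Let $x(t,y,l,u)$ be the vector with initial coordinates $(1,t,t^2,y)$, followed by $n$ blocks of three coordinates. The $l$th block is $(1,u,u^2)$, and all remaining coordinates are zero. Choose numbers $\sigma_{tl}$ independently and uniformly from $\{1,\dots,M\}$, and define the distributions as follows.

- Category $j_t$ is uniform on the points $x(t,j_t,l,u)$ with $1\le l\le n$, $1\le u\le M$ and $u\ne\sigma_{tl}$.
- Any other category $j$ in group $t$ is concentrated at $x(t,j,1,0)$.
- Category $i$ spreads mass $8\epsilon$ evenly over the $G$ *special* points $x(t,j_t,l,\sigma_{tl})$. Its remaining mass is at $(1,0,\dots,0)$.

There is a vector $B^{(t)}$ such that
$$B^{(t)}\cdot x(t',y,l,u)=(u-\sigma_{tl})^2-\tfrac12-M^2(t'-t)^2,$$
and whose first coordinate is negative. It is positive on group $t$ and negative on every other category. These vectors, with $B_i=0$, form a linear machine. In (II) they serve at the nodes above $i$, and a threshold on $y$ serves at each other node. So the distributions belong to the model.

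Suppose that the expected number of observations from category $i$, averaged over $\sigma$, is at most $G/(64\epsilon)$. Then on the average at most $G/8$ special points are observed. If the special point indexed by $(t,l)$ is not observed, the posterior law of $\sigma_{tl}$ is uniform on the values not excluded by observations of category $j_t$. There are at least $M/2$ such values.

Let $\rho$ be the fraction of the $GM$ points $x(t,j_t,l,u)$, $1\le u\le M$, which the output assigns to $i$. Let $Y$ be the number of special points it assigns to $i$. Since $\rho$ is determined by the output, the preceding paragraph gives
$$E(Y;\ \rho\le2\epsilon)\le G/8+4\epsilon G\le5G/8.$$

If all category errors are at most $\epsilon$, then $\rho\le\epsilon+1/M\le2\epsilon$ and $Y\ge7G/8$. This therefore has probability at most $5/7$, which is less than $1-\delta$. The contradiction proves the lemma, since $n\ge d/10$. ∎

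LEMMA 7. *In each of the four models, every successful plan has $N\ge ck(d+\log(k/\delta))/\epsilon$. In model* (IV) *it also has $N\ge ck^2d/\epsilon$.*

PROOF. Put $k'=\lfloor k/2\rfloor$ and $n=d-6$. Write $[s,t,v]$ for the point $(1,s,s^2,t,t^2,v)$, where $v\in\mathbb R^{n+1}$. Let $e_0,\dots,e_n$ be the coordinate vectors of that space.

Let $\Gamma$ be either the diagonal of $\{1,\dots,k'\}^2$ or the whole square, and put $G=n|\Gamma|$. Choose independent random signs $\sigma_{abl}$. For each $(a,b)\in\Gamma$ and $1\le l\le n$, form a *couple* of points: category $2a-1$ has an atom at $[a,b,\sigma_{abl}e_l]$, and category $2b$ has one at $[a,b,-\sigma_{abl}e_l]$. Each atom has mass $p=8\epsilon k'/G$. The remaining mass of category $2a-1$ is at $[a,a,e_0]$, and that of category $2b$ is at $[b,b,-e_0]$. If $k$ is odd, the last category has only this remaining mass.

Put $\phi_{ab}=v_0+\sum_l\sigma_{abl}v_l$, which takes the values $\pm1$ on these points. Categories $2a-1$ and $2b$ are separated by
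$$\phi_{ab}+2(t-b)^2-2(s-a)^2.$$
Two odd categories are separated by a threshold on $s$, and two even ones by a threshold on $t$. Thus (IV) holds.

When $\Gamma$ is the diagonal, the functions $\pm\phi_{aa}-2(s-a)^2$ show that (I) holds, and hence (III). In that case every cut in the ordered list of categories is also realized by $\phi_{aa}-2(s-a)$ or by $a+\frac12-s$, for a suitable $a$. So (II) holds for every tree.

Suppose that $N\le G/(32\epsilon)$. On the average at most $G/4$ couples are touched by an observation. The sign of an untouched couple remains uniform, so both its points are classified correctly with conditional probability at most $1/2$. The expected number of correctly classified couples is therefore at most $5G/8$.

If all errors are at most $\epsilon$, then at most $2k'\epsilon/p=G/4$ couples are classified incorrectly. This has probability at most $5/6<1-\delta$. Hence $N>G/(32\epsilon)$. The two choices of $\Gamma$ give the bounds $ckd/\epsilon$ and $ck^2d/\epsilon$.

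For the logarithmic term, retain only the couple with indices $(a,a,1)$ for each $a\le k'$. Let it be present with probability $1/2$, independently for different $a$, and give its atoms mass $2\epsilon$ when it is present. All other mass stays at the points $[a,a,\pm e_0]$. The pairs of categories remain independent under the posterior.

Suppose that pair $a$ has been sampled $n_a$ times without its couple being seen. The posterior probability that the couple is present and classified incorrectly is then at least
$$\tfrac14(1-2\epsilon)^{n_a}\ge\tfrac14e^{-4\epsilon n_a}.$$
With probability at least $1/2$, at least $k'/2$ couples are absent and therefore unseen. At least $k'/4$ of the unseen couples then have $n_a\le4N/k'$. Consequently
$$\delta\ge\tfrac12\left(1-\exp\left(-\tfrac{k'}{16}e^{-16\epsilon N/k'}\right)\right).$$
It follows that $N\ge(k'/(16\epsilon))\log(k'/(64\delta))$. Together with $N\ge ckd/\epsilon$, this proves the assertion. ∎

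THEOREM 2. *Let $k\ge2$, $d\ge7$ and $0<\epsilon,\delta\le1/8$. In each of models* (I)–(IV), *the least $N$ for a successful non-sequential plan, and the least $N$ for a successful sequential plan, lie between absolute constant multiples of* (1), *with $H$ as in the table. For sequential plans in* (II) *and* (III), *the upper bound is to be multiplied by $\Lambda(\epsilon)^2$.*

PROOF. The upper bounds are Theorem 1 and Lemma 5. The lower bounds for sequential plans are Lemma 7, and they apply to non-sequential plans as well. Under a non-sequential plan, the expected number of observations from a category does not depend on the distributions. The bounds of Lemma 6 may therefore be added over $i$, which gives the two remaining entries. ∎

**6. Conclusions.** For two separable categories, a sequential choice of categories improves the worst-case sample size over equal quotas by at most a constant factor. For many categories the suggestion of Breiman and Wurtele is borne out. At fixed $\epsilon$ and $\delta$, and with $d\ge\max(7,\log k)$, the saving is of order $k$ for a linear machine. For a tree of partitions it is of the order of the average depth. No saving in order is possible when each category is separable from the rest, or when only pairwise separability is known.

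Lemma 6 also shows how uneven the sampling must be. For a linear machine, any one category may need order $kd/\epsilon$ observations, so a plan which keeps the category counts within a bounded ratio cannot improve on fixed quotas in order.

We have not determined whether the factor $(\log\log(16/\epsilon))^2$ in Theorem 1 can be removed, nor whether that bound can be attained in polynomial time.
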